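# A proximal alternating direction method for multi-block convex optimization with nonsmooth coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Xu, Sun and Han proved that a proximal alternating direction method (PADM) converges when the blocks are coupled by a convex quadratic function and the proximal terms are large enough. We keep their prediction step and construct a new correction from subgradients of the coupling function, including those that certify the optimality of the subproblems. The whole primal-dual sequence then converges for every finite convex coupling function, differentiable or not, every number of blocks and every penalty parameter. We assume that a saddle point exists and that a blockwise strong convexity condition holds. Any positive definite proximal terms ensure this condition, and none are needed for constraint blocks of full column rank. If the subgradients are Hölder continuous with exponent $\nu\in[0,1]$ and bounds on a saddle point are given, an accelerated variant reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2/(1+3\nu)}+\varepsilon^{-1})$ sweeps. For a fixed number $N\ge2$ of blocks, this order is optimal among linear-span methods with exact block minimization.

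*Key words and phrases.* Convex optimization, multi-block, nonsmooth coupled function, correction step, iteration complexity.

## 1. Introduction

The subject of this paper is the convex program

$$
\min_{x\in\mathbb R^n}\ \Phi(x):=\sum_{i=1}^N\theta_i(x_i)+f(x_1,\dots,x_N)
\quad\text{s.t.}\quad Ax:=\sum_{i=1}^NA_ix_i=b, \tag{1}
$$

where each $\theta_i:\mathbb R^{n_i}\to(-\infty,+\infty]$ is closed, proper and convex, $f:\mathbb R^n\to\mathbb R$ is convex, $A_i\in\mathbb R^{m\times n_i}$ and $b\in\mathbb R^m$. Closed convex constraints $x_i\in\mathcal X_i$ are included in $\theta_i$.

The constrained lasso has this form with a quadratic $f$. A least absolute deviation loss, a hinge loss, a total variation term linking different blocks, or the maximal load in a network leads to a nondifferentiable $f$.

The Lagrangian and the augmented Lagrangian of (1) are

$$
\mathcal L(x,\lambda)=\Phi(x)-\langle\lambda,Ax-b\rangle,\qquad
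\mathcal L_\beta(x,\lambda)=\mathcal L(x,\lambda)+\frac\beta2\|Ax-b\|^2,
$$

with $\beta>0$. Given symmetric matrices $Q_i\succeq0$, a *sweep* from $(x,\lambda)$ computes, for $i=1,\dots,N$,

$$
\tilde x_i=\arg\min_u\Big\{\mathcal L_\beta(\tilde x_1,\dots,\tilde x_{i-1},u,x_{i+1},\dots,x_N,\lambda)+\frac12\|u-x_i\|_{Q_i}^2\Big\}. \tag{2}
$$

The alternating direction method of multipliers (ADMM) alternates sweeps with multiplier updates. For $N\ge3$ it can diverge even when $f=0$ [2]. In the separable case, Gaussian back substitution restores convergence [10]. Non-ergodic $O(1/k)$ rates are known for accelerated two-block [12] and multi-block [25] schemes.

For coupled objectives, the known results on such methods use smoothness of $f$. Two-block proximal ADMM converges for quadratic $f$ [3]. A Lipschitz gradient is handled by majorization in [4] and by sufficiently large proximal terms in [8], whose multi-block result also needs strong convexity. Other multi-block methods for smooth $f$ rely on an error bound and small dual steps [11], a substitution procedure [1], or random block selection [7]. For quadratic $f$, Xu [24] obtained convergence and an ergodic $O(1/k)$ rate by mixing Jacobian and Gauss–Seidel updates, under a lower bound on the proximal terms.

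Our starting point is the PADM of Liu, Xu, Sun and Han [13], which extends [23]. It uses (2) as a predictor and follows it by a linear correction. Theorem 3.4 of [13], proved for $N=3$, gives convergence when $f$ is a convex quadratic and both the $Q_i$ and an auxiliary matrix $S$ are positive definite. The last requirement ties the proximal terms to $\beta$ and $N$. For instance, if $f=0$, $A_i=1$ and $Q_i=q$, it forces $q>\beta(N-1)/2$. No rate is given.

We show that a different correction removes these restrictions. Assume throughout that (1) has a saddle point.

1. **Convergence (Theorem 3.4).** The whole primal-dual sequence converges for every finite convex $f$, every $N$ and every $\beta>0$, provided that $Q_i+A_i^TA_i\succ0$ for all $i$, or the weaker Assumption 3.1(3) holds. Each iteration has one sweep and no line search. To our knowledge, this is the first such theorem for the sweep (2) without any smoothness of $f$.
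2. **Rates (Theorem 4.2).** With one fixed stepsize rule, the same method has ergodic rate $O(k^{-1/2}\ln k)$ in general and $O(1/k)$ if $\nabla f$ is Lipschitz. Intermediate rates hold for Hölder gradients.
3. **Optimal complexity (Theorems 4.3 and 5.1).** For $\nu$-Hölder subgradients, a variant with varying parameters needs $O(\varepsilon^{-2/(1+3\nu)}+\varepsilon^{-1})$ sweeps, given bounds on a saddle point. For fixed $N\ge2$, no linear-span method based on sweeps has a better order.

The order in item 3 is known for methods that linearize $f$ in all variables at once [14, 16]. What we add is that Gauss–Seidel sweeps attain it and that exact block minimization cannot improve it.

Section 2 describes the method and Section 3 proves its convergence. Section 4 treats rates and acceleration, Section 5 gives the worst-case examples, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|u\|_Q^2=u^TQu$, and $Q=\operatorname{diag}(Q_1,\dots,Q_N)$. The optimal value is $\Phi^*$, the solution set is $X^*$, and the set of saddle points of $\mathcal L$ is $W^*$. Thus $(x,\lambda)\in W^*$ if and only if $Ax=b$ and $x$ minimizes $\mathcal L(\cdot,\lambda)$. Here $\mathcal L$ may be replaced by $\mathcal L_\beta$, because the penalty has zero gradient at feasible points. If $(x^*,\lambda^*)\in W^*$, then $X^*\times\{\lambda^*\}\subset W^*$.

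## 2. A proximal alternating direction method

We first attach some quantities to a sweep from $\omega=(x,\lambda)$. Put

$$
d=x-\tilde x,\qquad r=A\tilde x-b,\qquad z^i=(\tilde x_1,\dots,\tilde x_i,x_{i+1},\dots,x_N),
$$

so that $z^0=x$ and $z^N=\tilde x$. Since $f$ is finite, the subdifferential sum and chain rules apply to (2) [19, Theorems 23.8 and 23.9]. They give $p^i\in\partial f(z^i)$ whose $i$-th block $p_i^i$ satisfies

$$
s_i:=A_i^T\lambda-p_i^i-\beta A_i^T(Az^i-b)+Q_id_i\in\partial\theta_i(\tilde x_i). \tag{3}
$$

Take any such $p^1,\dots,p^N$ and any $p^0\in\partial f(x)$. Define

$$
v_i=p_i^0-p_i^i+\beta A_i^T\sum_{j\le i}A_jd_j+Q_id_i,\qquad i=1,\dots,N, \tag{4}
$$

$$
\sigma=f(x)-f(\tilde x)-\sum_{i=1}^N\langle p_i^i,d_i\rangle+\frac\beta2\sum_{i=1}^N\|A_id_i\|^2+\|d\|_Q^2, \tag{5}
$$

$$
g=(v,r),\qquad \phi=\sigma+\frac\beta2\|r\|^2. \tag{6}
$$

**Algorithm 1.** Choose $\beta>0$, $Q_i\succeq0$, a starting point $\omega_0=(x^0,\lambda^0)$, and numbers $\delta_k\ge0$ with $\sum_k\delta_k<\infty$.

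*Step 1 (prediction).* Perform the sweep (2) from $\omega_k=(x^k,\lambda^k)$. Obtain $\tilde x^k$, $g_k=(v^k,r^k)$ and $\phi_k$. If $g_k=0$, stop.

*Step 2 (correction).* Set

$$
\omega_{k+1}=\omega_k-\alpha_kg_k,\qquad
\alpha_k=\frac{\phi_k+\sqrt{\phi_k^2+4\delta_k\|g_k\|^2}}{2\|g_k\|^2}.
$$

Lemma 3.1 below gives $\phi_k\ge0$. Hence

$$
\alpha_k^2\|g_k\|^2=\alpha_k\phi_k+\delta_k,\qquad
\alpha_k\ge\max\Big\{\frac{\phi_k}{\|g_k\|^2},\frac{\sqrt{\delta_k}}{\|g_k\|}\Big\}. \tag{7}
$$

**Remark 2.1.** For $i\ge1$ only the block $p_i^i$ is used. It equals $\nabla_if(z^i)$ if $f$ is differentiable, and it can be read from (3) if $\theta_i$ is differentiable. Otherwise the subproblem solver must return it as an optimality certificate.

**Remark 2.2.** If $f$ is quadratic with Hessian $H$, as in [13], then

$$
v_i=\sum_{j\le i}(H_{ij}+\beta A_i^TA_j)d_j+Q_id_i,\qquad
\sigma=\frac12\sum_id_i^T(H_{ii}+\beta A_i^TA_i+2Q_i)d_i.
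$$

A block triangular matrix of this kind underlies Gaussian back substitution [10]. For $\delta_k=0$, Step 2 projects onto a separating half-space, an idea used in [13, 20, 23]. For $\phi_k=0$, it is a normalized step of length $\sqrt{\delta_k}$, as in the subgradient method [18].

**Remark 2.3.** With nonsmooth coupling, the predictor can stall. Let $A=0$, $b=0$, $\theta_i(x_i)=x_i^2/2$ and $f(x)=\max\{x_1,x_2\}$. The solution is $(-\frac12,-\frac12)$, but the sweep from $0$ returns $0$ for every $Q$. Any correction that is linear in $(d,r)$, including that of [13], therefore stays at $0$. In Algorithm 1 we have $v=p^0\ne0$, and the iterate moves if $\delta_k>0$.

## 3. Convergence of $N$-block PADM

**Assumption 3.1.**

1. Each $\theta_i$ is closed, proper and convex, and $f$ is finite and convex.
2. $W^*$ is nonempty.
3. There is $\kappa>0$ such that, for every $i$ and all values of the other blocks, the function
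$$
x_i\mapsto f(x)+\frac\beta2\|A_ix_i\|^2+\frac12\|x_i\|^2_{Q_i}
$$
is $\kappa$-strongly convex.

Condition (3) of the assumption holds for all $f$ and $\beta$ if $Q_i+A_i^TA_i\succ0$ for each $i$. For quadratic $f$ it reads $H_{ii}+\beta A_i^TA_i+Q_i\succ0$. The algorithm does not use $\kappa$.

**Lemma 3.1.** *Under Assumption 3.1, every subproblem (2) has a unique solution, and $\sigma\ge\frac\kappa2\|d\|^2$. If $\omega$ ranges over a bounded set, so do $\tilde x$ and $g$.*

*Proof.* Each subproblem has a closed, proper, $\kappa$-strongly convex objective, and hence a unique solution. Put

$$
D_i=f(z^{i-1})-f(z^i)-\langle p_i^i,d_i\rangle\ge0.
$$

By telescoping,

$$
\sigma=\sum_{i=1}^N\Big(D_i+\frac\beta2\|A_id_i\|^2+\|d_i\|_{Q_i}^2\Big). \tag{8}
$$

The subgradient inequality for the strongly convex function in Assumption 3.1(3) gives

$$
D_i+\frac\beta2\|A_id_i\|^2+\frac12\|d_i\|^2_{Q_i}\ge\frac\kappa2\|d_i\|^2,
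$$

which proves the bound on $\sigma$.

Fix $u_i$ with $\partial\theta_i(u_i)\ne\emptyset$, and recall that $\partial f$ is bounded on bounded sets. If $\omega$ and $z^{i-1}$ are bounded, the objective of the $i$-th subproblem has a bounded subgradient $w_i$ at $u_i$. Strong convexity gives $\|\tilde x_i-u_i\|\le\|w_i\|/\kappa$. By induction all $z^i$ are bounded, and then so are all $p^i$ and $g$. ∎

The next lemma is the central estimate. One sweep yields a global affine minorant of the augmented Lagrangian, and no cross term has to be absorbed by $Q$.

**Lemma 3.2.** *Under Assumption 3.1(1), every sweep satisfies*

$$
\mathcal L_\beta(y,\lambda)\ge\mathcal L_\beta(\tilde x,\lambda)+\langle v,y-x\rangle+\sigma\qquad\text{for all }y\in\mathbb R^n. \tag{9}
$$

*Consequently, if $Ay=b$ and $\mu\in\mathbb R^m$, then*

$$
\mathcal L(\tilde x,\mu)-\Phi(y)+\phi\le\langle v,x-y\rangle+\langle r,\lambda-\mu\rangle. \tag{10}
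$$

*Proof.* Let $F(y)=f(y)-\langle\lambda,Ay-b\rangle+\frac\beta2\|Ay-b\|^2$ and

$$
q^i=p^i-A^T\lambda+\beta A^T(Az^i-b)\in\partial F(z^i),\qquad i=0,\dots,N.
$$

By (3) and (4), $s_i=-q_i^i+Q_id_i$ and $v=s+q^0$. The points $z^{i-1}$ and $z^i$ differ only in block $i$, so

$$
F(z^{i-1})-F(z^i)-\langle q_i^i,d_i\rangle=D_i+\frac\beta2\|A_id_i\|^2.
$$

Summing over $i$ and using (8), we get $F(x)+\langle s,d\rangle=F(\tilde x)+\sigma$. Convexity gives

$$
\sum_i\theta_i(y_i)\ge\sum_i\theta_i(\tilde x_i)+\langle s,y-x\rangle+\langle s,d\rangle,
\qquad F(y)\ge F(x)+\langle q^0,y-x\rangle.
$$

Adding these inequalities proves (9). To obtain (10), substitute $\mathcal L_\beta(y,\lambda)=\Phi(y)$ and

$$
\mathcal L_\beta(\tilde x,\lambda)=\mathcal L(\tilde x,\mu)-\langle\lambda-\mu,r\rangle+\frac\beta2\|r\|^2.\qquad ∎
$$

If $g=0$, then (9) with $y=\tilde x$ gives $\sigma\le0$, so $x=\tilde x$ by Lemma 3.1. This point is feasible and minimizes $\mathcal L_\beta(\cdot,\lambda)$ by (9). Thus Algorithm 1 can stop only at a saddle point. From now on we consider infinite runs.

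**Theorem 3.3.** *Under Assumption 3.1, for every $\omega'=(x^*,\mu)$ with $x^*\in X^*$ and $\mu\in\mathbb R^m$,*

$$
\|\omega_{k+1}-\omega'\|^2\le\|\omega_k-\omega'\|^2-\alpha_k\phi_k-2\alpha_k\big(\mathcal L(\tilde x^k,\mu)-\Phi^*\big)+\delta_k. \tag{11}
$$

*Proof.* By (7),

$$
\|\omega_{k+1}-\omega'\|^2=\|\omega_k-\omega'\|^2-2\alpha_k\langle g_k,\omega_k-\omega'\rangle+\alpha_k\phi_k+\delta_k.
$$

Now apply (10) with $y=x^*$. ∎

Fix $(x^*,\lambda^*)\in W^*$ and put $G_k=\mathcal L(\tilde x^k,\lambda^*)-\Phi^*\ge0$.

**Corollary 1.** *Under Assumption 3.1:*

1. *$\|\omega_k-\omega'\|$ converges for every $\omega'\in W^*$, and $B:=\sup_k\|g_k\|<\infty$.*
2. *$\sum_k\alpha_k(\phi_k+G_k)<\infty$ and $\omega_{k+1}-\omega_k\to0$.*
3. *$x^k-\tilde x^k\to0$ and $r^k\to0$.*

*Proof.* For $\omega'\in W^*$, (11) shows that $\|\omega_k-\omega'\|^2+\sum_{j\ge k}\delta_j$ is non-increasing. With Lemma 3.1, this proves the first claim. Summing (11) and using the identity in (7) proves the second. Finally, (7) gives $\phi_k^2\le B^2\alpha_k\phi_k\to0$, while $\phi_k\ge\frac\kappa2\|x^k-\tilde x^k\|^2+\frac\beta2\|r^k\|^2$. ∎

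For nonsmooth $f$, Remark 2.3 shows that the last property does not imply optimality, and $v^k$ need not tend to zero. We will therefore prove convergence of the primal sequence first, and then identify the multiplier by averaging $v^k$ over windows of iterations.

**Theorem 3.4.** *Suppose that Assumption 3.1 holds, that $\sum_k\delta_k<\infty$, and that at least one of the following is true:*

- *(a) $\sum_k\sqrt{\delta_k}=\infty$;*
- *(b) $f$ is differentiable (in which case $\delta_k\equiv0$ is allowed).*

*Then the sequence $\{\omega_k\}$ of Algorithm 1 converges to some $(x^\infty,\lambda^\infty)\in W^*$. Moreover, $\tilde x^k\to x^\infty$ and $\Phi(\tilde x^k)\to\Phi^*$.*

*Proof.* By Corollary 1(1), $\{\omega_k\}$ converges as soon as it has one cluster point in $W^*$.

*Case (b).* The gradient of a differentiable convex function is continuous, and hence uniformly continuous on bounded sets. Corollary 1(3) and (4) give $v^k\to0$. Let $(x^\infty,\lambda^\infty)$ be a cluster point of $\{\omega_k\}$. Then $Ax^\infty=b$. By (9) and lower semicontinuity, $\mathcal L_\beta(y,\lambda^\infty)\ge\mathcal L_\beta(x^\infty,\lambda^\infty)$ for all $y$. So this cluster point is in $W^*$.

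*Case (a).* By (7), $\alpha_k\ge\sqrt{\delta_k}/B$, so $\sum_k\alpha_k=\infty$.

*Step 1: $\operatorname{dist}(x^k,X^*)\to0$.* Fix $\eta>0$ and let $I=\{k:\operatorname{dist}(x^k,X^*)\ge\eta\}$. Suppose that $G_k\to0$ along an infinite subset of $I$. Along a further subsequence, $x^k$ and $\tilde x^k$ tend to a feasible point $\hat x$. Lower semicontinuity gives $\Phi(\hat x)\le\Phi^*$, which contradicts $\operatorname{dist}(\hat x,X^*)\ge\eta$.

Thus $G_k$ is bounded away from zero for all large $k\in I$, and Corollary 1(2) gives $\sum_{k\in I}\alpha_k<\infty$. In particular, the complement of $I$ is infinite. For large $k$, let $j=j(k)$ be the last index $j\le k$ outside $I$. Then $j(k)\to\infty$, and

$$
\operatorname{dist}(x^k,X^*)\le\eta+\|x^{j+1}-x^j\|+B\sum_{i\in I,\ i>j}\alpha_i.
$$

The last two terms tend to zero. Since $\eta$ is arbitrary, the claim follows.

*Step 2: $\{x^k\}$ converges.* Any two cluster points $x',x''$ lie in $X^*$ by Step 1. Apply Corollary 1(1) to $(x',\lambda^*)$ and $(x'',\lambda^*)$ and subtract the squared distances. This shows that $\langle x^k,x'-x''\rangle$ converges. Hence $\langle x',x'-x''\rangle=\langle x'',x'-x''\rangle$, so $x'=x''$. Denote the limit by $x^\infty\in X^*$.

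*Step 3: identification of the multiplier.* Choose a subsequence $\lambda^{k_t}\to\lambda^\infty$. Let $l_t\ge k_t$ be the first index such that

$$
S_t:=\sum_{j=k_t}^{l_t}\alpha_j\ge1.
$$

The sum without its last term is less than $1$. Therefore

$$
\max_{k_t\le j\le l_t}\|\lambda^j-\lambda^{k_t}\|\le\sup_{j\ge k_t}\|r^j\|\to0. \tag{12}
$$

By the correction formula and Step 2,

$$
\frac1{S_t}\sum_{j=k_t}^{l_t}\alpha_jv^j=\frac{x^{k_t}-x^{l_t+1}}{S_t}\to0. \tag{13}
$$

For $y\in\operatorname{dom}\Phi$, (9) yields

$$
\mathcal L_\beta(y,\lambda^j)\ge\mathcal L_\beta(\tilde x^j,\lambda^j)+\langle v^j,y-x^\infty\rangle-B\|x^j-x^\infty\|.
$$

Also $\liminf_j\mathcal L_\beta(\tilde x^j,\lambda^j)\ge\Phi(x^\infty)$, because $\tilde x^j\to x^\infty$, $r^j\to0$ and $\{\lambda^j\}$ is bounded. Average the last display over $k_t\le j\le l_t$ with weights $\alpha_j/S_t$, and use (12) and (13). In the limit,

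$$
\mathcal L_\beta(y,\lambda^\infty)\ge\Phi(x^\infty)=\mathcal L_\beta(x^\infty,\lambda^\infty).
$$

Thus $(x^\infty,\lambda^\infty)$ is a cluster point in $W^*$.

In both cases $\omega_k\to(x^\infty,\lambda^\infty)$ and $\tilde x^k\to x^\infty$. Taking $y=x^\infty$ in (9) gives $\limsup_k\Phi(\tilde x^k)\le\Phi^*$. Lower semicontinuity gives $\liminf_k\Phi(\tilde x^k)\ge\Phi^*$. ∎

## 4. Convergence rates and acceleration

Fix $(x^*,\lambda^*)\in W^*$ and a positive number $\Lambda\ge\|\lambda^*\|$. We measure accuracy by the convex function

$$
E(y)=\Phi(y)-\Phi^*+2\Lambda\|Ay-b\|=\max_{\|\mu\|\le2\Lambda}\mathcal L(y,\mu)-\Phi^*.
$$

Since $\Phi(y)-\Phi^*\ge-\Lambda\|Ay-b\|$, we have

$$
E(y)\ge\max\{|\Phi(y)-\Phi^*|,\ \Lambda\|Ay-b\|\}.
$$

For $\nu\in[0,1]$ and $L>0$, consider the condition

$$
\|p-p'\|\le L\|y-y'\|^\nu\quad\text{for all }y,y'\in\mathbb R^n,\ p\in\partial f(y),\ p'\in\partial f(y'), \tag{14}
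$$

with $0^0=1$. The case $\nu=0$ covers all Lipschitz continuous convex functions. Set

$$
M(e)=(NL)^{\frac2{1+\nu}}\,e^{-\frac{1-\nu}{1+\nu}},\qquad e>0.
$$

The following proof uses the approximation of a Hölder bound by a quadratic bound from [5, 16].

**Lemma 4.1.** *Under Assumption 3.1(1) and (14), every sweep satisfies, for all $e>0$,*

$$
\|v\|^2\le\max\{4M(e),\ 4N\beta\|A\|^2,\ \|Q\|\}\,(2\sigma+e). \tag{15}
$$

*Proof.* Let $\eta=e/N$ and $M_0=L^{2/(1+\nu)}\eta^{-(1-\nu)/(1+\nu)}$, so that $NM_0=M(e)$. The weighted arithmetic-geometric mean inequality gives $Lt^{1+\nu}\le\frac{1+\nu}2M_0t^2+\frac{1-\nu}2\eta$ for $t\ge0$. Integrating (14) along a segment, we obtain, for $p\in\partial f(y)$,

$$
f(y+w)-f(y)-\langle p,w\rangle\le\frac{L\|w\|^{1+\nu}}{1+\nu}\le\frac{M_0}2\|w\|^2+\frac\eta2.
$$

Take $y=z^{j-1}$, $p=p^{j-1}$ and $w=(p^j-p^{j-1})/M_0$, and use $f(y+w)\ge f(z^j)+\langle p^j,y+w-z^j\rangle$. This gives

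$$
\|p^{j-1}-p^j\|^2\le M_0(2D_j+\eta).
$$

Write (4) as $v=v^f+v^A+Qd$, where $v_i^f=\sum_{j\le i}(p^{j-1}-p^j)_i$. The vector $v^f$ is the sum over $j$ of the vectors $p^{j-1}-p^j$ with their first $j-1$ blocks set to zero. Hence

$$
\|v^f\|^2\le N\sum_j\|p^{j-1}-p^j\|^2\le M(e)\Big(2\sum_jD_j+e\Big).
$$

The same argument for the vectors $\beta A^TA_jd_j$ gives $\|v^A\|^2\le N\beta^2\|A\|^2\sum_j\|A_jd_j\|^2$. Also $\|Qd\|^2\le\|Q\|\,\|d\|_Q^2$. Insert these bounds in

$$
\|v\|^2\le4\|v^f\|^2+4\|v^A\|^2+2\|Qd\|^2
$$

and compare with (8). ∎

**Theorem 4.2.** *Suppose that Assumption 3.1 holds. Run Algorithm 1 with $\delta_k=1/((k+2)\ln^2(k+2))$, which satisfies Theorem 3.4(a), and put*

$$
\bar x^k=\sum_{j<k}\alpha_j\tilde x^j\Big/\sum_{j<k}\alpha_j.
$$

*Then $E(\bar x^k)=O(k^{-1/2}\ln k)$. If (14) holds, then*

$$
E(\bar x^k)=O\big(k^{-(1+\nu)/2}(\ln k)^{1-\nu}\big).
$$

*If (14) holds with $\nu=1$, the rate $O(1/k)$ holds for every summable sequence $\delta_k\ge0$.*

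*Proof.* Sum (11), use convexity, and maximize over $\|\mu\|\le2\Lambda$. This gives

$$
E(\bar x^k)\le\frac{\|x^0-x^*\|^2+(\|\lambda^0\|+2\Lambda)^2+\sum_j\delta_j}{2\sum_{j<k}\alpha_j}. \tag{16}
$$

The first claim follows from $\alpha_j\ge\sqrt{\delta_j}/B$.

Assume (14), and let $K(e)=\max\{4M(e),4N\beta\|A\|^2,\|Q\|,1/\beta\}$. By (15), $\|g_j\|^2\le K(e)(2\phi_j+e)$. If $\alpha_j\le1/(2K(e))$, then (7) gives $\alpha_j\phi_j+\delta_j\le\alpha_j\phi_j+\alpha_je/2$. In all cases, therefore,

$$
\alpha_j\ge\min\Big\{\frac1{2K(e)},\frac{2\delta_j}e\Big\}.
$$

The choice $e=\delta_j^{(1+\nu)/2}$ gives $\alpha_j\ge c\,\delta_j^{(1-\nu)/2}$, with $c>0$ independent of $j$. Thus $\sum_{j<k}\alpha_j\ge ck\delta_k^{(1-\nu)/2}$, and (16) proves the second claim.

If $\nu=1$, then $K$ does not depend on $e$. Letting $e\to0$ gives $\alpha_j\ge\phi_j/\|g_j\|^2\ge1/(2K)$, whatever $\delta_j$ is. ∎

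To accelerate the method, we apply the sweep to a contracted objective. Contraction is taken from Doikov and Nesterov [6], the acceptance test follows ideas in [15, 16], and growing penalties appear in [12, 21].

**Algorithm 2.** Choose $\varepsilon>0$, a point $x^0$, and positive bounds $R\ge\|x^0-x^*\|$ and $\Lambda\ge\|\lambda^*\|$. Choose matrices $0\preceq P_i\preceq I$ with $P_i+A_i^TA_i\succ0$. Set

$$
\gamma=\frac{4\Lambda^2}{R^2},\quad T_*=\frac{2R^2}\varepsilon,\quad\Gamma=\frac1{T_*},\quad T_0=0,\quad y^0=x^0,\quad\lambda^0=0.
$$

*Step 1 (prediction).* Let $a>0$ solve $\Gamma a^2=T_k+a$, and put $T'=T_k+a$ and $\tau=a/T'$. Perform a sweep from $(x^k,\lambda^k)$ with $\beta=\gamma a$ and $Q_i=P_i/a$ for the objective

$$
\Phi_k(u)=\tau^{-1}\Phi\big((1-\tau)y^k+\tau u\big),
$$

where $f$ and each $\theta_i$ are transformed in this way. Obtain $\tilde x$, $r$, $v$ and $\sigma$. If $a\|v\|^2>2\sigma+\varepsilon$, double $\Gamma$ and repeat Step 1.

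*Step 2 (correction).* Keep the current $\Gamma$ and set

$$
x^{k+1}=x^k-av,\quad\lambda^{k+1}=\lambda^k-\gamma ar,\quad y^{k+1}=(1-\tau)y^k+\tau\tilde x,\quad T_{k+1}=T'.
$$

If $T_{k+1}\ge T_*$, stop and return $y^{k+1}$.

Each sweep is well defined because $P_i+A_i^TA_i\succ0$. The algorithm does not use $\nu$, $L$ or $\|A\|$.

**Theorem 4.3.** *Suppose that Assumption 3.1(1)–(2) and (14) hold, and let*

$$
C=\max\Big\{1,\ \Big(\frac{NLR^{1+\nu}}\varepsilon\Big)^{\frac2{1+3\nu}},\ \frac{\sqrt N\|A\|R\Lambda}\varepsilon\Big\}.
$$

*Algorithm 2 returns a point $y$ with $E(y)\le\varepsilon$ after at most $60\,C$ sweeps, rejected sweeps included.*

*Proof. Accuracy.* For $\|\mu\|\le2\Lambda$, let

$$
V_k=\frac12\|x^k-x^*\|^2+\frac1{2\gamma}\|\lambda^k-\mu\|^2.
$$

Then $V_0\le R^2$. For an accepted sweep, apply (10) to $\Phi_k$ at the feasible point $x^*$:

$$
\begin{aligned}
a\big[\Phi_k(\tilde x)-\langle\mu,r\rangle-\Phi_k(x^*)\big]
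&\le a\langle v,x^k-x^*\rangle+a\langle r,\lambda^k-\mu\rangle-a\sigma-\frac{\gamma a^2}2\|r\|^2\\
&=V_k-V_{k+1}+\frac a2\big(a\|v\|^2-2\sigma\big)\\
&\le V_k-V_{k+1}+\frac{a\varepsilon}2.
\end{aligned}
$$

We have $a\Phi_k(\tilde x)=T_{k+1}\Phi(y^{k+1})$, and convexity gives $a\Phi_k(x^*)\le T_k\Phi(y^k)+a\Phi^*$. For $k=0$ we have $\tau=1$, and the term with $T_0$ is absent. Moreover,

$$
ar=T_{k+1}(Ay^{k+1}-b)-T_k(Ay^k-b). \tag{17}
$$

Summation yields $T_k(\mathcal L(y^k,\mu)-\Phi^*)\le R^2+T_k\varepsilon/2$. Hence $E(y^k)\le\varepsilon$ once $T_k\ge T_*$.

*Number of sweeps.* Since $a=\sqrt{T'/\Gamma}$,

$$
\frac1{2\sqrt\Gamma}\le\sqrt{T'}-\sqrt{T_k}\le\frac1{\sqrt\Gamma}. \tag{18}
$$

In every trial $T_k<T_*$ and $\Gamma\ge1/T_*$, so $T'\le4T_*$.

The contracted coupling function satisfies (14) with constant $\tau^\nu L$. Write $M=M(\varepsilon)$. By Lemma 4.1 and $a\|Q\|\le1$, a trial is accepted if

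$$
4a\tau^{2\nu/(1+\nu)}M\le1\quad\text{and}\quad4N\gamma a^2\|A\|^2\le1.
$$

Put $\rho=2(1+\nu)/(1+3\nu)\in[1,2]$. As $a=\tau T'$ and $\tau=(\Gamma T')^{-1/2}$, these conditions are equivalent to

$$
\Gamma\ge(4M)^\rho(T')^{\rho-1}\quad\text{and}\quad\Gamma\ge4N\gamma\|A\|^2T'.
$$

By the definitions of $M$, $T_*$ and $\gamma$,

$$
(4MT_*)^\rho=8^\rho\Big(\frac{NLR^{1+\nu}}\varepsilon\Big)^{\frac4{1+3\nu}}\le64C^2,\qquad 4N\gamma\|A\|^2T_*^2\le64C^2.
$$

Together with $T'\le4T_*$, this shows that every trial with $\Gamma\ge256C^2/T_*$ is accepted. So $\Gamma\le512C^2/T_*$ throughout, and at most $9+2\log_2C$ trials are rejected. By (18), at most $1+2\sqrt{512}\,C$ trials are accepted. The total is less than $60C$. ∎

**Remark 4.1.** By (17), $\lambda^k=-\gamma T_k(Ay^k-b)$. Multiply the subproblems of Step 1 by $\tau$ and substitute $w=(1-\tau)y^k+\tau u$. The terms linear in $Aw-b$ cancel. What remains is the sweep (2) for the original $\Phi$, started from $((1-\tau)y^k+\tau x^k,\,0)$ with penalty $\gamma T'$ and proximal matrices $\Gamma P_i$. Its result is $y^{k+1}$. Thus the returned point is the direct output of the last sweep.

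## 5. Worst-case examples

An exact block minimization can reveal much more than a gradient, so lower bounds for gradient methods do not apply directly. We use the following linear-span model. It suffices to describe it for differentiable $f$, since both examples are of this kind.

A *sweep method* keeps subspaces $U=U_1\times\dots\times U_N\subset\mathbb R^n$ and $Y\subset\mathbb R^m$, initially zero. One round has three stages.

1. Perform a sweep from any $(x,\lambda)\in U\times Y$, with any $\beta>0$ and $Q_i=q_iI\succeq0$. Add each $\tilde x_i$ to $U_i$.
2. Add all vectors $Au-b$, $u\in U$, to $Y$.
3. Add the blocks of all $A^T\mu$, $\mu\in Y$, and of all $\nabla f(u)$, with $u$ in the space $U$ from stage 1, to the corresponding $U_i$.

The output is any point of $U$. By Remark 4.1, Algorithm 2 with $x^0=0$ and $P_i=I$ is a sweep method, with one round per sweep.

**Theorem 5.1.** *Let $N\ge2$, $k\ge1$, $\nu\in[0,1]$ and $L,\chi,R,\Lambda>0$. There is an instance of (1) with differentiable $f$ satisfying (14), with $\|A\|\le\chi$, and with a saddle point satisfying $\|x^*\|\le R$ and $\|\lambda^*\|\le\Lambda$, on which the output $y$ of every sweep method after $k$ rounds satisfies*

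$$
E(y)\ge\max\Big\{\frac{LR^{1+\nu}}{256\,k^{(1+3\nu)/2}},\ \frac{\chi R\Lambda}{4k}\Big\}.
$$

*Proof.* We give one example for each term and choose the one with the larger bound. The first adapts the smoothed maximum of [9], and the second is a difference chain as in [17]. Splitting a chain by parity follows [22].

Let $\ell=3k+1$ and $h=R/\sqrt\ell$. Blocks 1 and 2 consist of the odd and the even coordinates of $t\in\mathbb R^\ell$. Any further blocks are fixed at zero by indicator functions and do not enter $f$ or the constraint. Let $m=\ell$ and $\mathcal V_j=\operatorname{span}\{e_1,\dots,e_j\}$, with $\mathcal V_0=\{0\}$. Both examples will have the following properties.

- The subproblems (2) have unique solutions, and $\theta_1+\theta_2$ is a sum of functions of single coordinates, each minimized at $0$.
- If $t,\mu\in\mathcal V_j$, then $\nabla f(t),\,At-b\in\mathcal V_{j+1}$ and $A^T\mu\in\mathcal V_j$.

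We claim that one block minimization from $t,\lambda\in\mathcal V_j$ produces a point of $\mathcal V_{j+1}$. Let $t'$ solve the subproblem under the added restriction $t'\in\mathcal V_{j+1}$, and let $F$ be as in Lemma 3.2. If coordinate $j+1$ belongs to the active block, then $\nabla F(t')\in\mathcal V_{j+2}$, and coordinate $j+2$ is inactive. Otherwise $t'\in\mathcal V_j$ and $\nabla F(t')\in\mathcal V_{j+1}$.

In either case, the partial derivatives of $F$ and of the proximal term vanish at every active coordinate beyond $j+1$. The separable terms are minimized there as well. So $t'$ solves the unrestricted subproblem, which proves the claim.

It follows that a round takes $U,Y\subset\mathcal V_j$ to $U,Y\subset\mathcal V_{j+3}$. After $k$ rounds, the output satisfies $t_\ell=0$.

**Example 1. A smoothed maximum.** Let $A=0$, $b=0$, $\eta=h/(2\ell)$ and $G=L\eta^\nu/2$. With $\Delta$ the unit simplex in $\mathbb R^\ell$, define

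$$
f(t)=G\max_{p\in\Delta}\Big\{\sum_{j=1}^\ell p_j(t_j-j\eta)-\frac\eta2\|p\|^2\Big\}.
$$

Let $\theta_1+\theta_2$ equal $G\|t\|^2/(4\ell h)$ on $[-h,h]^\ell$ and $+\infty$ elsewhere. The first property holds, and there is a saddle point with $\|x^*\|\le R$ and $\lambda^*=0$.

We have $\nabla f(t)=Gp(t)$, where $p(t)$ is the projection of $(t_j/\eta-j)_j$ onto $\Delta$. Therefore

$$
\|\nabla f(t)-\nabla f(t')\|\le G\min\{2,\|t-t'\|/\eta\}\le L\|t-t'\|^\nu.
$$

The projection has the form $p_j=\max\{t_j/\eta-j-\zeta,0\}$ for a scalar $\zeta$. If $t\in\mathcal V_j$ and $p_i>0$ for some $i\ge j+2$, then $p_{j+1}=p_i+i-j-1>1$, which is impossible. This proves the second property.

If $t_\ell=0$, the choice $p=e_\ell$ gives $\Phi(t)\ge-G(h+\eta)/2$. Evaluation at $(-h,\dots,-h)$ gives $\Phi^*\le-G(h+\eta)+Gh/4$. Since $\ell\le4k$,

$$
E(t)\ge\frac{Gh}4=\frac{Lh^{1+\nu}}{8(2\ell)^\nu}\ge\frac{LR^{1+\nu}}{16\,\ell^{(1+3\nu)/2}}\ge\frac{LR^{1+\nu}}{256\,k^{(1+3\nu)/2}}.
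$$

**Example 2. A linear system.** Let $f=\theta_1=\theta_2=0$ and

$$
At-b=\frac\chi2\,(t_1-h,\ t_2-t_1,\ \dots,\ t_\ell-t_{\ell-1}).
$$

On $\mathbb R^\ell$ the matrix $A$ is invertible and lower bidiagonal, and $b\in\mathcal V_1$, so both properties hold. Also $\|A\|\le\chi$, the solution $(h,\dots,h)$ has norm $R$, and $\lambda^*=0$. If $t_\ell=0$, the entries of $At-b$ sum to $-\chi h/2$. The Cauchy–Schwarz inequality gives

$$
E(t)=2\Lambda\|At-b\|\ge\frac{\Lambda\chi h}{\sqrt\ell}=\frac{\chi R\Lambda}\ell\ge\frac{\chi R\Lambda}{4k}.\qquad ∎
$$

## 6. Conclusion

With a new correction step, the PADM predictor of [13] gives a convergent method for every finite convex coupling function, every number of blocks and every penalty parameter. It suffices that a saddle point exists and that $Q_i+A_i^TA_i\succ0$ for all $i$. Under the Hölder condition (14), the accelerated variant has the optimal dependence on $\varepsilon$, $L$, $\|A\|$, $R$ and $\Lambda$ among sweep methods, for fixed $N\ge2$. We do not claim that its dependence on $N$ is optimal, and the rates proved for Algorithm 1 are ergodic only.
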